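\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}

\title{\bf Robustness to Several Signals:\\ Sharp Limits on Improving Log-Adjusted Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the normal means model with unit variance and fixed dimension $n$, the log-adjusted shrinkage prior of Hamura, Irie and Sugasawa has posterior mean squared error $1+2/y_i^2+o(1/y_i^2)$ at each large observation. We determine how far the constant $2$ can be lowered by an arbitrary proper joint prior when several observations are large. Let $c_k$ be the worst-case limit of the total excess error of $k$ diverging coordinates, divided by the sum of their inverse squares. We find all the bounds on $(c_1,\dots,c_n)$ that proper priors can meet with arbitrarily small slack. After a square-root change of variables, they form an explicit polyhedron. In particular, a gain over the log-adjusted prior at one value of $k$ must be paid for at a smaller one. If the gain is required only for observations of comparable size, no such payment is needed. The best constants are then $2$, $0$, $-2/9$ and $-1/4$ for $k=1,2,3$ and $k\ge4$, and one explicit prior attains all of them while keeping every $c_k$ equal to $2$. Parallel results hold for the frequentist risk of the posterior mean on the large coordinates, where the constant $3$ can be lowered to $-1$ for two or more comparable signals.
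\end{abstract}

\section{Introduction}

A shrinkage prior for sparse signals is expected to suppress noise and to leave large observations almost untouched. The second requirement, tail-robustness (Carvalho et al., 2010), is met to first order by most heavy-tailed priors, so these priors are compared through the next term of an expansion. Suppose that $y_i\sim N(\theta_i,1)$ independently for $i=1,\dots,n$. For many priors, the posterior mean squared error (MSE) satisfies
\begin{equation}\label{eq:one}
E[(\theta_i-y_i)^2\mid y_i]=1+\frac{c}{y_i^2}+o\Big(\frac1{y_i^2}\Big),\qquad |y_i|\to\infty .
\end{equation}
The horseshoe prior and the horseshoe+ prior (Bhadra et al., 2017) have $c=6$. Hamura et al.\ (2020) obtained $c=2$ with the log-adjusted shrinkage (LAS) prior, whose tails are integrable only because of a logarithmic factor. They also found that iterating the logarithm leaves $c$ unchanged.

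For a single observation, a classical Sturm comparison shows that a proper prior cannot have $c<2$ in (\ref{eq:one}). A sparse vector, however, usually contains more than one signal. An independent prior pays the price of integrability once for each of them, whereas a joint prior has to be integrable only as a whole. This raises the question of whether dependence can lower the constant, and by how much.

We answer this question for all proper priors on $\R^n$, with $n$ fixed. Let $c_k$ be the constant that replaces $c$ when $k$ observations diverge, at arbitrary relative speeds, and their errors are added. Theorem~\ref{thm:region} shows that $c_k\ge-1/4$ and that
\[
\sum_{l=1}^J(k_l-k_{l-1})\Big\{\frac12+\Big(\frac14+c_{k_l}\Big)^{1/2}\Big\}\ge 2J
\quad\text{whenever }0=k_0<k_1<\dots<k_J\le n .
\]
There is no other obstruction: any bounds that satisfy these inequalities are met by a proper prior, up to an arbitrarily small error. It follows that the LAS prior cannot be improved at one $k$ without a loss at a smaller $k$. We also obtain the exact best constant when the number of large signals is known to lie in a given range.

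The answer changes when the large observations are of comparable size. Theorem~\ref{thm:block} shows that the best constants are then $2,0,-2/9,-1/4,-1/4,\dots$, and that a single prior attains all of them while keeping the constant $2$ over arbitrary configurations. This prior lets random blocks of coordinates share one log-adjusted scale. Both theorems also cover the frequentist risk of the Bayes estimator on the large coordinates.

The earlier tail calculations that we know concern particular families of priors. Womack and Yang (2019) treated a log-Cauchy local scale. Kulkarni et al.\ (2026) derived the leading shrinkage and the limiting risk under spherically symmetric, regularly varying priors. Han (2026) ranked independent global-local priors by a different criterion, the worst-case risk over sparse vectors in growing dimension. We are not aware of an earlier bound that links different numbers of large signals.

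Several of our tools are borrowed. The conversion of a risk bound into a differential inequality goes back to Hodges and Lehmann (1951), and the conflict between small risk and propriety to Brown (1971) and Strawderman (1972). The case $J=1$ above rests on a decay estimate for positive supersolutions in a cone, of the kind proved for bounded angular potentials in Theorem~4.2 of Liskevich et al.\ (2006). What we add is the linking of such estimates across scales and dimensions, and the construction showing that the resulting list is complete. The prior in Theorem~\ref{thm:block} combines the LAS density with product partitions (Hartigan, 1990) and kernels of moment type (Johnson and Rossell, 2010). Random clustering of local scales has been used for other purposes, for example by Porwal and Rodriguez (2024).

Section~\ref{sec:main} defines the constants and states the results. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are collected in the Appendix.

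\section{Limits of Tail-Robustness}\label{sec:main}

\subsection{Tail constants of a joint prior}

Let $y\mid\theta\sim N_n(\theta,I)$, let $\Pi$ be any probability measure for $\theta$ on $\R^n$, and let $\widehat\theta=E[\theta\mid y]$. This setting includes spike-and-slab priors and global-local priors with a random global scale, as long as they are proper. For a nonempty set $S\subset\{1,\dots,n\}$, define
\[
\cE^{(1)}_S(y)=\sum_{i\in S}\big\{E[(\theta_i-y_i)^2\mid y]-1\big\},\qquad
\cE^{(2)}_S(\theta)=\sum_{i\in S}\big\{E_\theta[(\widehat\theta_i-\theta_i)^2]-1\big\}.
\]
The index $p=1$ will always refer to the posterior MSE, and $p=2$ to the frequentist risk.

Write $(x,z)$ for the vector that equals $x$ on $S$ and $z$ outside $S$. Let $\sigma(x)=\sum_i x_i^{-2}$, and let $x\to\infty$ mean that $\min_i|x_i|\to\infty$. The \emph{tail constant for $k$ signals} is
\begin{equation}\label{eq:def}
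c^{(p)}_k(\Pi)=\max_{|S|=k}\ \sup_{z\in\R^{n-k}}\ \limsup_{x\to\infty}\frac{\cE_S^{(p)}(x,z)}{\sigma(x)} .
\end{equation}
The \emph{tail constant for $k$ comparable signals}, $\widetilde c^{\,(p)}_k(\Pi)$, is obtained by restricting the upper limit in (\ref{eq:def}) to $\max_i|x_i|\le M\min_i|x_i|$ and then taking the supremum over $M\ge1$. Thus $\widetilde c^{\,(p)}_k\le c^{(p)}_k$.

Our benchmark is the LAS prior with unit global scale and tail parameter $b=0$, the value recommended by Hamura et al.\ (2020). Under it, the $\theta_i\mid u_i\sim N(0,u_i)$ are independent, and the $u_i$ are independent with density
\begin{equation}\label{eq:las}
\pi(u)\propto u^{a-1}(1+u)^{-a}\{1+\log(1+u)\}^{-(1+\gamma)} ,
\end{equation}
where $a,\gamma>0$ are fixed. We denote the marginal density of $\theta_i$ by $q$.

\begin{prp}\label{prp:las}
Under the LAS prior, $\cE^{(p)}_S(x,z)=\{p+1+o(1)\}\sigma(x)$ as $x\to\infty$, for $p\in\{1,2\}$ and all $S$ and $z$.
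\end{prp}

\noindent
The case $p=1$ follows from Theorem~2 of Hamura et al.\ (2020). The constants to be improved are therefore $2$ for the posterior MSE and $3$ for the risk.

\subsection{The attainable constants}

The constraints become linear after a change of variables. Define
\[
\nu_1(c)=\frac12+\Big(\frac14+c\Big)^{1/2},\qquad \nu_2(c)=1+\frac12(1+c)^{1/2},
\]
with $\nu_p(\infty)=\infty$. The function $\nu_p$ maps $[-p^2/4,\infty)$ increasingly onto $[p/2,\infty)$, and its inverse is
\[
\psi_1(\nu)=\nu(\nu-1),\qquad \psi_2(\nu)=(2\nu-1)(2\nu-3).
\]
The LAS prior corresponds to $\nu=2$ under both criteria.

\begin{thm}\label{thm:region}
Fix $n\ge1$ and $p\in\{1,2\}$.
\begin{itemize}
\item[1.] For every proper prior $\Pi$, the numbers $c_k=c_k^{(p)}(\Pi)$ satisfy $c_k\ge-p^2/4$ and
\begin{equation}\label{eq:chain}
\sum_{l=1}^J(k_l-k_{l-1})\,\nu_p(c_{k_l})\ge2J
\end{equation}
for every chain of integers $0=k_0<k_1<\dots<k_J\le n$.
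\item[2.] Conversely, suppose that real numbers $c_1,\dots,c_n\ge-p^2/4$ satisfy (\ref{eq:chain}) for every chain. Then, for each $\ep>0$, there is a proper exchangeable prior $\Pi$ with $c_k^{(p)}(\Pi)\le c_k+\ep$ for all $k$. Its density is the LAS density multiplied by a smooth, positive and bounded function.
\end{itemize}
\end{thm}

\noindent
A chain describes $k_J$ signals that fall into $J$ groups, each much smaller in magnitude than the one before. The constant $c_{k_l}$ limits how fast the marginal density can decay as the $l$th group grows. Integrability requires a certain total amount of decay, and (\ref{eq:chain}) compares the two. The proof of the first part uses only $z=0$ in (\ref{eq:def}).

The chains with unit steps already show in what sense the LAS prior is optimal.

\begin{cor}\label{cor:avg}
For every proper prior $\Pi$, every $p\in\{1,2\}$ and every $k\le n$,
\[
\frac1k\sum_{j=1}^kc_j^{(p)}(\Pi)\ge p+1,
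\]
with equality only if all $k$ constants equal $p+1$. In particular, if $c_k^{(p)}(\Pi)<p+1$, then $c_j^{(p)}(\Pi)>p+1$ for some $j<k$.
\end{cor}

\noindent
On the other hand, the loss can be placed on numbers of signals that are not expected to occur. The next result gives the exact gain.

\begin{cor}\label{cor:window}
Let $p\in\{1,2\}$, $1\le k_-\le k_+\le n$ and $\rho=(k_+-k_-+1)/k_+$. Then
\[
\inf_{\Pi\ \mathrm{proper}}\ \max_{k_-\le k\le k_+}c_k^{(p)}(\Pi)=\psi_p\big(\max\{2\rho,\,p/2\}\big).
\]
\end{cor}

\noindent
The LAS prior attains this infimum exactly when $k_-=1$. For the posterior MSE, the infimum is nonpositive exactly when $k_+\le2k_--2$. Removing the $1/y_i^2$ term therefore requires knowing the number of large signals to within a factor of about two.

\subsection{Improvement by shared log-adjusted scales}

The trade-off in Theorem~\ref{thm:region} comes from signals of very different magnitudes. We now give a prior that matches the LAS constants in general and is optimal for comparable signals.

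Let $\lambda_1=0$, and let $2/j\le\lambda_j\le1$ for $j\ge2$. Define a density on $\R^j$ by
\begin{equation}\label{eq:qj}
q_j(\theta_1,\dots,\theta_j)=\int_0^\infty\prod_{i=1}^j
\frac{|\theta_i|^{\lambda_j}e^{-\theta_i^2/(2u)}}{(2u)^{(1+\lambda_j)/2}\,\Gamma\{(1+\lambda_j)/2\}}\ \pi(u)\,du ,
\end{equation}
so that $q_1=q$. Let $w_1=1$ and $w_j=w>0$ for $j\ge2$. The \emph{block log-adjusted prior} has density
\begin{equation}\label{eq:block}
f(\theta)\propto\sum_{\mathcal P}\prod_{B\in\mathcal P}w_{|B|}\,q_{|B|}(\theta_B),
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$. It is proper and exchangeable. The partition into singletons contributes the LAS prior, to which (\ref{eq:block}) converges in total variation as $w\to0$.

\begin{thm}\label{thm:block}
Fix $n\ge1$ and $p\in\{1,2\}$.
\begin{itemize}
\item[1.] For every proper prior $\Pi$ and every $k\le n$,
\begin{equation}\label{eq:best}
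\widetilde c^{\,(p)}_k(\Pi)\ge\psi_p\big(\max\{2/k,\,p/2\}\big).
\end{equation}
\item[2.] Every block log-adjusted prior has $c_k^{(1)}=2$ and $c_k^{(2)}=3$ for all $k\le n$.
\item[3.] If $\lambda_j=\max\{2/j,\,p/2\}$ for $j\ge2$, then the block log-adjusted prior gives equality in (\ref{eq:best}) for all $k\le n$ simultaneously.
\end{itemize}
\end{thm}

\noindent
For $p=1$, the right side of (\ref{eq:best}) is $2$, $0$ and $-2/9$ for $k=1,2,3$, and $-1/4$ for $k\ge4$. For $p=2$, it is $3$ for $k=1$ and $-1$ for $k\ge2$.

The log-adjustment is what selects the right block. At $k$ signals of common order $r$, a partition of these signals into $j$ blocks has density of order $r^{-k}(\log r)^{-j(1+\gamma)}$. The power of $r$ is the same for all partitions, so the single block wins by a logarithmic factor.

\section{Examples}\label{sec:ex}

\subsection{Two signals}

Let $n=2$ and $p=1$. The inequalities of Theorem~\ref{thm:region} reduce to
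\[
c_1\ge2,\qquad c_2\ge0,\qquad (1+4c_1)^{1/2}+(1+4c_2)^{1/2}\ge6 .
\]
The optimal trade-offs form an arc from $(2,2)$ to $(6,0)$. A prior with $c_2=0$ can thus be no more robust to a single signal than the horseshoe prior.

For two signals of the same size, consider the point $(t,t)$ as $t\to\infty$, and ignore terms that are $o(t^{-2})$. The total posterior MSE is $2+4/t^2$ under the LAS prior and $2$ under the block log-adjusted prior. The total risks are $2+6/t^2$ and $2-2/t^2$. The block values follow from (\ref{eq:lap}) and (\ref{eq:sqrt}) in the Appendix. The last risk is below that of the estimator $y$. This does not contradict the admissibility of $y$ in two dimensions, because the comparison holds only far from the axes.

\subsection{A range for the number of signals}

Table~\ref{tab} evaluates Corollary~\ref{cor:window} for $k_+=10$. The entries are exact and hold for every $n\ge10$. Merely excluding the case of one signal lowers the risk constant by almost one half.

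\begin{table}[ht]
\centering
\caption{Infimum over proper priors of the largest tail constant over $k_-\le k\le10$. The LAS prior attains the column $k_-=1$.}\label{tab}
\medskip
\begin{tabular}{lrrrrrr}
\hline
$k_-$ & 1 & 2 & 4 & 6 & 8 & 10\\
\hline
Posterior MSE & $2$ & $1.44$ & $0.56$ & $0$ & $-0.24$ & $-0.25$\\
Risk & $3$ & $1.56$ & $-0.36$ & $-1$ & $-1$ & $-1$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Among proper priors, the constant of Hamura et al.\ (2020) is the best that can hold for every number and every configuration of large signals. It can be lowered when the number of signals is known to exceed one, or when the signals are comparable, and we have found the exact limit in both cases.

Like (\ref{eq:one}), these results are asymptotic in the size of the signals, with $n$ fixed, and they measure the error on the large coordinates only. We claim no improvement on the noise coordinates or at moderate signal sizes. Since the single block wins only by a logarithmic factor, the limits in Theorem~\ref{thm:block} may be approached slowly. We have also not decided whether $\ep=0$ is possible at every boundary point in Theorem~\ref{thm:region}. Finally, our priors need not be scale mixtures of normals, and the attainable region within that smaller class remains to be found.

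\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bhadra, A., J. Datta, N. G. Polson, and B. Willard (2017). The horseshoe+ estimator of ultra-sparse signals. \emph{Bayesian Analysis} 12, 1105--1131.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics} 42, 855--903.

Carvalho, C. M., N. G. Polson, and J. G. Scott (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

Hamura, Y., K. Irie, and S. Sugasawa (2020). Shrinkage with robustness: Log-adjusted priors for sparse signals. arXiv:2001.08465.

Han, D. (2026). Higher-order risk comparisons of oracle-calibrated global-local priors. arXiv:2610.24352.

Hartigan, J. A. (1990). Partition models. \emph{Communications in Statistics, Theory and Methods} 19, 2745--2756.

Hodges, J. L. and E. L. Lehmann (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proceedings of the Second Berkeley Symposium}, 13--22.

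Johnson, V. E. and D. Rossell (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{Journal of the Royal Statistical Society B} 72, 143--170.

Kulkarni, R., A. DasGupta, and B. Vidakovic (2026). Horseshoe-type shrinkage from ratio-generated priors. arXiv:2611.33330.

Liskevich, V., S. Lyakhova, and V. Moroz (2006). Positive solutions to singular semilinear elliptic equations with critical potential on cone-like domains. \emph{Advances in Differential Equations} 11, 361--398. arXiv:math/0501025.

Porwal, A. and A. Rodriguez (2024). Dirichlet process mixtures of block $g$ priors for model selection and prediction in linear models. arXiv:2411.00471.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.

Strawderman, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. \emph{Proceedings of the Sixth Berkeley Symposium} 1, 51--55.

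Womack, A. and Z. Yang (2019). Heavy tailed horseshoe priors. arXiv:1903.00928.
\par\endgroup

\newpage
\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelem}{A\arabic{lem}}
\begin{center}{\bf\Large Appendix}\end{center}

\section{Preliminaries and proof of Proposition \ref{prp:las}}

Throughout, $C$ denotes a positive constant that may change from line to line. We fix a smooth nondecreasing function $\eta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $P(x)=\prod_i|x_i|$. Direct differentiation gives, for $x\in\R^j$ with nonzero coordinates,
\begin{equation}\label{eq:power}
\frac{\Delta(P^\alpha\|x\|^{-d})}{P^\alpha\|x\|^{-d}}
=\alpha(\alpha-1)\sigma(x)-\frac{d\{j(2\alpha+1)-2-d\}}{\|x\|^2}.
\end{equation}

Let $m$ be the marginal density of $y$, and let $\ell=\log m$. Since $\Pi$ charges some ball, $0\le-\ell(y)\le C(1+\|y\|^2)$. Since $E[e^{\|\theta-y\|^2/2}\mid y]\le1/m(y)$, Jensen's inequality gives $E[\|\theta-y\|^2\mid y]\le-2\ell(y)$. Hence $\nabla\ell=\widehat\theta-y$ and $\nabla^2\ell=\mathrm{Cov}(\theta\mid y)-I$ have polynomial growth. Differentiation under the integral and Gaussian integration by parts (Stein, 1981) now give
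\begin{equation}\label{eq:id}
\cE_S^{(1)}=\frac{\Delta_Sm}{m}=\Delta_S\ell+\|\nabla_S\ell\|^2,\qquad
\cE_S^{(2)}(\theta)=E_\theta\big[2\Delta_S\ell+\|\nabla_S\ell\|^2\big],
\end{equation}
where $\Delta_S$ and $\nabla_S$ act on the coordinates in $S$.

\begin{lem}\label{lem:G}
For $d,t>0$, let $G_d(t)=\int_0^\infty u^{-d/2}e^{-t^2/(2u)}\pi(u)\,du$. As $t\to\infty$, for some $C_d>0$,
\[
G_d(t)\sim C_d\,t^{-d}(\log t)^{-1-\gamma},\qquad \frac{tG_d'(t)}{G_d(t)}\to-d,\qquad \frac{t^2G_d''(t)}{G_d(t)}\to d(d+1).
\]
\end{lem}

\begin{proof}
The first step is as in the proof of Theorem~3 of Hamura et al.\ (2020). Put $\Lambda(u)=u\pi(u)$. The ratio $\Lambda(Mv)/\Lambda(M)$ tends to $1$ as $M\to\infty$, and it is at most $2^a\max\{1,v^{-1-\gamma}\}$ for $M\ge1$. The substitution $u=t^2v/2$ and dominated convergence give
$G_d(t)\sim\Gamma(d/2)(t^2/2)^{-d/2}\Lambda(t^2/2)$.
The other limits follow from $G_d'=-tG_{d+2}$ and $G_d''=t^2G_{d+4}-G_{d+2}$.
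\end{proof}

The next lemma allows us to read the tail constants from the prior density. For a positive function $f$ and $h\in\{1,2\}$, we call $N_{ih}f(\theta)=\theta_i^h\,\partial_i^hf(\theta)/f(\theta)$ a \emph{normalized derivative}. Such expressions are considered only at points with nonzero coordinates.

\begin{lem}\label{lem:transfer}
Let the prior density $f$ be positive and smooth off the coordinate hyperplanes, and fix $S$. Assume the following.
\begin{itemize}
\item[(i)] The function $V(y)=\int_{y+[-1,1]^n}f$ satisfies $V(y+v)\le C(1+\|v\|)^CV(y)$ for all $y$ and $v$.
\item[(ii)] Each $N_{ih}f$ is bounded on $\{|\theta_i|\ge1\}$.
\item[(iii)] There is a positive function $f_S(x)$, smooth off the coordinate hyperplanes, such that for all $K>0$, $i\in S$ and $h\in\{1,2\}$,
\[
\sup\big\{|N_{ih}f(\theta)-N_{ih}f_S(x)|:\|\theta_S-x\|\le K,\ \|\theta_{S^c}\|\le K\big\}\to0\quad\text{as }x\to\infty .
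\]
\end{itemize}
Then, for $p\in\{1,2\}$ and each fixed $z$,
\[
\cE_S^{(p)}(x,z)=p^2\,\frac{\Delta(f_S^{1/p})(x)}{f_S^{1/p}(x)}+o\{\sigma(x)\}\quad\text{as }x\to\infty .
\]
\end{lem}

\begin{proof}
We have $m(y)\ge V(y)/C$. By (i), the posterior probability of the cube $y+v+[-1,1]^n$ is at most $C(1+\|v\|)^Ce^{-\|v\|^2/3}$. Summing over $v\in(2\mathbb Z)^n$ gives
\begin{equation}\label{eq:tail}
\Pr(\|\theta-y\|>t\mid y)\le Ce^{-t^2/4}\quad\text{for all $y$ and $t>0$.}
\end{equation}
Split $f$ as $\eta(|\theta_i|)f+\{1-\eta(|\theta_i|)\}f$. In the integral for $\partial_i^hm$, move the derivatives onto the first piece by integration by parts, which (ii) justifies. For $|y_i|\ge1$, this yields
\[
N_{ih}m(y)=E\Big[\Big(\frac{y_i}{\theta_i}\Big)^hN_{ih}f(\theta)\,1\{|\theta_i|\ge2\}\ \Big|\ y\Big]
+O\big\{|y_i|^{2h}\Pr(|\theta_i|\le2\mid y)\big\}.
\]
By (\ref{eq:tail}), the last term is bounded and tends to zero as $|y_i|\to\infty$. The integrand is at most $C(1+\|\theta-y\|)^2$ in absolute value, so it is uniformly integrable. For $|y_i|\le1$, the ratio $\partial_i^hm/m$ is bounded by (\ref{eq:tail}) directly. Therefore
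\begin{equation}\label{eq:dom}
|\partial_i^hm(y)|\le C(1+|y_i|)^{-h}m(y)\quad\text{for all }y .
\end{equation}
Moreover, uniform integrability and (iii) show that, for every fixed $v\in\R^n$ and $i\in S$,
\[
N_{ih}m\big((x,z)+v\big)-N_{ih}f_S(x)\to0\quad\text{as }x\to\infty .
\]
Taking $v=0$ proves the claim for $p=1$. For $p=2$, the $i$th term of $\cE_S^{(2)}(x,z)$ is the mean of $2\partial_i^2m/m-(\partial_im/m)^2$ at $(x,z)+v$, where $v\sim N_n(0,I)$. After multiplication by $x_i^2$, this integrand is dominated by $C(1+\|v\|)^2$, by (\ref{eq:dom}). By dominated convergence, the $i$th term equals
$x_i^{-2}\{2N_{i2}f_S-(N_{i1}f_S)^2+o(1)\}=4\partial_i^2(f_S^{1/2})/f_S^{1/2}+o(x_i^{-2})$.
\end{proof}

To prove Proposition~\ref{prp:las}, note that $q(t)\propto G_1(|t|)$. By Lemma~\ref{lem:G}, the density $\prod_iq(\theta_i)$ satisfies (i)--(iii) with $f_S(x)=\prod_{i\in S}q(x_i)$, and $N_{i1}f_S\to-1$ and $N_{i2}f_S\to2$. The constants are thus $2$ and $2\cdot2-1=3$.

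\section{Proof of the first parts of Theorems \ref{thm:region} and \ref{thm:block}}

\subsection*{Reduction to a differential inequality}

Let $g=\ell$ if $p=1$, and let $g(\theta)=E_\theta[\ell(y)]/2$ if $p=2$. In both cases $g$ is smooth, and $g+\|\cdot\|^2/2$ is convex because $\nabla^2\ell\ge-I$. By (\ref{eq:id}) and Jensen's inequality,
$p^2\{\Delta_Sg+\|\nabla_Sg\|^2\}\le\cE_S^{(p)}$.
Take $S=\{1,\dots,k\}$. If $c_k^{(p)}(\Pi)<p^2\beta$, it follows that
\begin{equation}\label{eq:di}
\Delta_xg(x,0)+\|\nabla_xg(x,0)\|^2\le\beta\sigma(x)\quad\text{for $x\in\R^k$ with $\min_i|x_i|$ large.}
\end{equation}
If only $\widetilde c^{\,(p)}_k(\Pi)<p^2\beta$, the same holds on each set $\{\max_i|x_i|\le M\min_i|x_i|\}$, with a threshold depending on $M$. We also have
\begin{equation}\label{eq:int}
\int_{\R^k}e^{pg(x,0)}\,dx\le1 .
\end{equation}
Indeed, $e^{g}=m$ for $p=1$. For $p=2$, Jensen's inequality bounds $e^{2g}$ by the density of $\Pi*N_n(0,2I)$.

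By convexity of the square and the exponential, all these properties persist when $g$ is averaged over the $2^n$ sign changes of its argument. We may therefore assume that $g$ is even in each coordinate. Convexity between $(x',x'',0)$ and $(x',-x'',0)$ then gives
\begin{equation}\label{eq:link}
g(x',x'',0)\ge g(x',0,0)-\|x''\|^2/2 .
\end{equation}
This inequality links the different numbers of signals.

We will use the standard inequality
\begin{equation}\label{eq:barta}
\int\chi^2\big(\Delta g+\|\nabla g\|^2\big)=\int\|\chi\nabla g-\nabla\chi\|^2-\int\|\nabla\chi\|^2\ge-\int\|\nabla\chi\|^2 ,
\end{equation}
which holds for smooth, compactly supported $\chi$ on a Euclidean space or a sphere.

\subsection*{The bound $-p^2/4$}

Suppose that $\widetilde c^{\,(p)}_k(\Pi)<p^2\beta$. Take a nonzero $\chi_0\in C_c^\infty(0,\infty)$, and apply (\ref{eq:di}) and (\ref{eq:barta}) with $\chi(x)=\prod_i\chi_0(x_i/s)$ and large $s$. We obtain
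$-\beta\le\int(\chi_0')^2\,dt\big/\int t^{-2}\chi_0^2\,dt$.
The infimum of this ratio is $1/4$, the sharp constant in Hardy's inequality. Hence $c_k^{(p)}\ge\widetilde c^{\,(p)}_k\ge-p^2/4$.

\subsection*{A test function on the sphere}

Let $\Omega_j$ be the part of the unit sphere in $(0,\infty)^j$, with its surface measure. For $j=1$, it is a single point of mass one.

\begin{lem}\label{lem:angle}
If $\alpha>1/2$ and $d>j(\alpha+1)-2$, there is $\chi\in C_c^\infty(\Omega_j)$ with $\int\chi^2=1$ and
\[
\mu:=\int_{\Omega_j}\big\{\|\nabla\chi\|^2+\alpha(\alpha-1)\sigma\chi^2\big\}<d(d-j+2).
\]
\end{lem}

\begin{proof}
Put $\mu_0=j\alpha(j\alpha+j-2)$. Since $d>j(\alpha+1)-2>(j-2)/2$, we have $d(d-j+2)>\mu_0$. For $j=1$, the choice $\chi=1$ gives $\mu=\mu_0$.

Let $j\ge2$. The function $P^\alpha$ is homogeneous of degree $j\alpha$, so (\ref{eq:power}) shows that $-\Delta_\Omega P^\alpha+\alpha(\alpha-1)\sigma P^\alpha=\mu_0P^\alpha$ on $\Omega_j$, where $\Delta_\Omega$ is the spherical Laplacian. Let $\zeta(\omega)=\prod_i\eta(\omega_i/t)$ and $\chi=P^\alpha\zeta$. Integration by parts gives
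\[
\int\big\{\|\nabla\chi\|^2+\alpha(\alpha-1)\sigma\chi^2-\mu_0\chi^2\big\}=\int P^{2\alpha}\|\nabla\zeta\|^2=O(t^{2\alpha-1}),
\]
because $\nabla\zeta=O(1/t)$ is supported on a set of measure $O(t)$ where $P\le2t$. As $t\to0$, the right side tends to zero while $\int\chi^2\to\int P^{2\alpha}>0$. It remains to take $t$ small and normalize.
\end{proof}

\subsection*{Induction along a chain}

Fix a chain and put $j_l=k_l-k_{l-1}$. We may assume that all the $c_{k_l}^{(p)}(\Pi)$ are finite. Choose $\alpha_l>1/2$ and $d_l$ such that
\[
c_{k_l}^{(p)}(\Pi)<p^2\alpha_l(\alpha_l-1),\qquad d_l>j_l(\alpha_l+1)-2 .
\]
We claim that, for each $l\le J$, there is a random vector $\xi_l$ with density $\varphi_l^2$, where $\varphi_l\in C_c^\infty((0,\infty)^{k_l})$, such that
\begin{equation}\label{eq:claim}
E[g(s\xi_l,0)]\ge-(d_1+\dots+d_l)\log s-C\quad\text{for all large }s .
\end{equation}
For $l=0$, the vector is empty and there is nothing to prove.

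Assume the claim for $l-1$, and write $j,\alpha,d$ for $j_l,\alpha_l,d_l$. Take $\chi$ and $\mu$ from Lemma~\ref{lem:angle}. Let $\omega$ have density $\chi^2$, independently of $\xi_{l-1}$, and set
\[
F(r)=E[g(s\xi_{l-1},r\omega,0)].
\]
There is an $R$ such that, whenever $r,s\ge R$, inequality (\ref{eq:di}) holds with $\beta=\alpha(\alpha-1)$ at all the points involved. Write it in polar coordinates in the last $j$ variables and take expectations. Apply (\ref{eq:barta}) to the first $k_{l-1}$ variables and to $\omega$, and use $E[(\partial_rg)^2]\ge(F')^2$. The result is
\[
F''+\frac{j-1}{r}F'+(F')^2\le\frac{\mu}{r^2}+\frac{C_1}{s^2},
\]
where $C_1=\int\|\nabla\varphi_{l-1}\|^2+|\beta|E[\sigma(\xi_{l-1})]$, with $C_1=0$ if $l=1$.

Choose $\mu'$ with $\mu<\mu'<d(d-j+2)$, and $\kappa>0$ with $C_1\kappa^2\le\mu'-\mu$. As a function of $t=\log r$, the quantity $v=-rF'(r)$ satisfies
\[
\frac{dv}{dt}\ge Q(v):=v^2-(j-2)v-\mu'\qquad\text{for }R\le r\le\kappa s .
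\]
Since $Q(d)>0$ and $d>(j-2)/2$, the function $Q$ is positive on $[d,\infty)$ and $T=\int_d^\infty dv/Q(v)$ is finite. Suppose that $v(t_0)\ge d$ for some $t_0$ with $\log R\le t_0\le\log(\kappa s)-T$. Then $v$ increases after $t_0$, and
\[
T\le\int_{t_0}^{t_0+T}\frac{v'(t)}{Q(v(t))}\,dt=\int_{v(t_0)}^{v(t_0+T)}\frac{dv}{Q(v)}<T,
\]
a contradiction. Thus $v<d$ for $R\le r\le\kappa's$, where $\kappa'=\kappa e^{-T}$. Integrating and using (\ref{eq:link}), we find on this interval that
\[
F(r)\ge F(R)-d\log(r/R)\ge E[g(s\xi_{l-1},0)]-R^2/2-d\log(r/R).
\]
Let $U$ be a further independent variable whose density is the square of a function in $C_c^\infty(\kappa'/2,\kappa')$. Setting $r=sU$ and $\xi_l=(\xi_{l-1},U\omega)$ proves (\ref{eq:claim}).

\subsection*{Conclusion}

By (\ref{eq:int}), Jensen's inequality and (\ref{eq:claim}), for all large $s$,
\[
1\ge\frac{s^{k_J}}{\sup\varphi_J^2}\,E\big[e^{pg(s\xi_J,0)}\big]\ge C^{-1}s^{k_J-p(d_1+\dots+d_J)} .
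\]
Hence $\sum_ld_l\ge k_J/p$. Letting each $d_l$ decrease to $j_l(\alpha_l+1)-2$ gives $\sum_lj_l(\alpha_l+1-1/p)\ge2J$. Now observe that
\begin{equation}\label{eq:nu}
\nu_p\big(p^2\alpha(\alpha-1)\big)=\alpha+1-1/p\qquad\text{for }\alpha\ge1/2 .
\end{equation}
Letting each $\alpha_l$ decrease to its lower limit proves (\ref{eq:chain}).

When $J=1$, the argument uses (\ref{eq:di}) only at points $r\omega$ with $\omega$ in the support of $\chi$. The coordinates of these points have bounded ratios. The same proof therefore gives $k\,\nu_p(\widetilde c^{\,(p)}_k)\ge2$. Together with $\widetilde c^{\,(p)}_k\ge-p^2/4$, this proves (\ref{eq:best}).

\section{Proof of the second part of Theorem \ref{thm:region}}

\subsection*{Choice of exponents}

Write $v_k=\nu_p(c_k)\ge p/2$. Set $e_n=0$ and, for $i=n-1,\dots,0$,
\[
e_i=\max\Big[0,\ \max_{i<k\le n}\{e_k+2-(k-i)v_k\}\Big].
\]
Then $e_0$ is the larger of $0$ and the maximum over chains of $\sum_l\{2-(k_l-k_{l-1})v_{k_l}\}$. By (\ref{eq:chain}), $e_0=0$.

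We also have $e_i-e_{i+1}\le2-p/2$. This is clear if $e_i=0$ or if the maximum is attained at $k=i+1$. If it is attained at some $k>i+1$, then $e_{i+1}\ge e_k+2-(k-i-1)v_k=e_i+v_k$.

Put $D_k=e_k+k/p$. Since $1/p+p/2=3/2$ for $p\in\{1,2\}$, we obtain, for $0\le i<k\le n$,
\[
-(k-i)/2\le D_k-D_i\le(k-i)(v_k+1/p)-2 .
\]
By (\ref{eq:nu}), we can choose $\alpha_k>v_k-1+1/p\ge1/2$ with $p^2\alpha_k(\alpha_k-1)\le c_k+\ep$. The numbers $b_{ik}=D_k-D_i+(k-i)\alpha_k$ then satisfy
\begin{equation}\label{eq:b}
0<b_{ik}<(k-i)(2\alpha_k+1)-2 .
\end{equation}
Let $b_*=\min_{i<k}b_{ik}$.

\subsection*{A compatible family of supersolutions}

For $x\in(0,\infty)^{k-i}$ with ordered coordinates $x_{(1)}\ge x_{(2)}\ge\cdots$, define
\[
W_{ik}(x)=\prod_{l=1}^{k-i}x_{(l)}^{-(D_{i+l}-D_{i+l-1})},\qquad \Phi_{ik}(x)=P(x)^{\alpha_k}\|x\|^{-b_{ik}} .
\]
These functions will govern the signals of ranks $i+1,\dots,k$. Let $\cL_k=\alpha_k(\alpha_k-1)\sigma-\Delta$, acting in any number of variables. By (\ref{eq:power}) and (\ref{eq:b}),
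\begin{equation}\label{eq:super}
\cL_k\Phi_{ik}=C_{ik}\|x\|^{-2}\Phi_{ik}\quad\text{with }C_{ik}>0 .
\end{equation}
Replacing $\|x\|$ by $x_{(1)}$ and comparing exponents shows that
\begin{equation}\label{eq:ratio}
\frac{\Phi_{ik}(x)}{W_{ik}(x)}\asymp\prod_{i<j<k}\Big(\frac{x_{(j-i+1)}}{x_{(j-i)}}\Big)^{b_{jk}},
\end{equation}
where $\asymp$ means equality up to factors bounded above and away from zero.

We write $H=O_3(W)$ if $|x^\beta\partial^\beta H|\le CW$ for all multi-indices $\beta$ of order at most three. We say that $x$ \emph{has a gap $M$} if its coordinates split into nonempty subvectors $x'$ and $x''$ with $\min x'\ge M\max x''$.

\begin{lem}\label{lem:H}
There are smooth symmetric functions $H_{ik}$ on $(0,\infty)^{k-i}$, for $0\le i<k\le n$, and a number $\delta>0$ with the following properties.
\begin{itemize}
\item[(a)] $H_{ik}\ge\delta W_{ik}$ and $H_{ik}=O_3(W_{ik})$.
\item[(b)] If $x=(x',x'')$ has a gap $M>2$ and $x'$ has $j-i$ coordinates, then, uniformly in $M$,
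\[
H_{ik}(x)=H_{ij}(x')H_{jk}(x'')+O_3(M^{-b_*}W_{ik}).
\]
\item[(c)] $\cL_kH_{ik}\ge\delta\sigma W_{ik}$.
\end{itemize}
\end{lem}

\begin{proof}
For positive constants $K_1,\dots,K_n$ to be chosen, define
\[
H_{ik}(x)=\sum_{(B_1,\dots,B_J)}\ \prod_{l=1}^JK_{|B_l|}\Phi_{k_{l-1}k_l}(x_{B_l})\prod_{l<l'}\ \prod_{s\in B_l,\,t\in B_{l'}}\eta(x_s/x_t).
\]
The sum runs over all ordered partitions of the $k-i$ coordinates into nonempty blocks, and $k_l=i+|B_1|+\dots+|B_l|$.

A term and all its derivatives vanish unless $x_s\ge x_t$ whenever $s$ lies in an earlier block than $t$. At the remaining points, $W_{ik}(x)=\prod_lW_{k_{l-1}k_l}(x_{B_l})$. Each $\Phi$ is $O_3(\Phi)$ and each cutoff is $O_3(1)$. By (\ref{eq:ratio}), the term is therefore
\begin{equation}\label{eq:term}
O_3\Big(W_{ik}\prod_l\Big(\frac{\min x_{B_l}}{\max x_{B_l}}\Big)^{b_*}\Big).
\end{equation}
This gives the upper bound in (a). For the lower bound, cut the ordered coordinates wherever a consecutive ratio is at least $2$. For the resulting ordered partition, all the cutoffs equal one and the ratios inside the blocks are bounded. Its term is thus comparable to $W_{ik}$, by (\ref{eq:ratio}).

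For (b), consider the terms in which the coordinates of $x'$ form a union of initial blocks. The cutoffs between $x'$ and $x''$ equal one near $x$, so these terms add up to $H_{ij}(x')H_{jk}(x'')$. Every other term that contributes has a block meeting both $x'$ and $x''$. It is $O_3(M^{-b_*}W_{ik})$ by (\ref{eq:term}). So far the constants $K_j$ have been arbitrary.

We obtain (c) by choosing $K_{k-i}$ by induction on $k-i$. For $k-i=1$, take $K_1=1$ and use (\ref{eq:super}). For $k-i\ge2$, write $H_{ik}=K_{k-i}\Phi_{ik}+H'$. The function $H'$ involves only the constants already chosen. It satisfies (b) and the upper bound in (a), with constants that do not depend on $K_{k-i}$. At a point with a gap $M>2$, we have $W_{ik}(x)=W_{ij}(x')W_{jk}(x'')$. The induction hypothesis for $H_{jk}$ then gives, for some $\delta'>0$,
\begin{align*}
\cL_kH'&=H_{ij}(x')\,\cL_kH_{jk}(x'')+H_{jk}(x'')\,\cL_kH_{ij}(x')+O\{M^{-b_*}\sigma(x)W_{ik}\}\\
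&\ge\big\{\delta'\sigma(x'')-C\sigma(x')-CM^{-b_*}\sigma(x)\big\}W_{ik}.
\end{align*}
Since $\sigma(x')\le nM^{-2}\sigma(x'')$, we can fix $M$ so large that the right side is at least $\delta'\sigma(x)W_{ik}/2$. By (\ref{eq:super}), adding $K_{k-i}\Phi_{ik}$ preserves this bound.

At a point with no gap $M$, the ratios of the coordinates are at most $M^n$. There $\cL_k\Phi_{ik}\ge C^{-1}\sigma W_{ik}$, by (\ref{eq:super}) and (\ref{eq:ratio}), while $|\cL_kH'|\le C\sigma W_{ik}$. A sufficiently large $K_{k-i}$ gives (c) at these points too, for all the finitely many pairs $(i,k)$ with the given difference.
\end{proof}

\subsection*{The prior}

Let $\langle t\rangle=(1+t^2)^{1/2}$, and define the exchangeable density
\[
f(\theta)\propto T(\theta)\prod_{i=1}^nq(\theta_i),\qquad
T(\theta)=H_{0n}(\langle\theta_1\rangle,\dots,\langle\theta_n\rangle)^p\prod_{i=1}^n\langle\theta_i\rangle .
\]
Since $e_0=e_n=0$ and all $e_l\ge0$,
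\[
W_{0n}(x)^pP(x)=\prod_{l=1}^{n-1}\big(x_{(l+1)}/x_{(l)}\big)^{pe_l}\le1 .
\]
Hence $T$ is smooth, positive and bounded, and $f$ is proper.

We check the conditions of Lemma~\ref{lem:transfer}. By Lemma~\ref{lem:H}(a), $T(\theta+v)\le C(1+\|v\|)^CT(\theta)$, and the normalized derivatives of $T$ are bounded. Thus $f$ inherits (i) and (ii) from the LAS density.

For (iii), let $|S|=k$ and $f_S(x)=H_{0k}(|x_1|,\dots,|x_k|)^p$. The normalized derivatives of $\langle t\rangle q(t)$ tend to zero as $|t|\to\infty$, by Lemma~\ref{lem:G}, so these factors can be ignored. If $k<n$, the gap between the coordinates in $S$ and the bounded ones tends to infinity. By Lemma~\ref{lem:H}(a) and (b), the normalized derivatives of $H_{0n}$ in the coordinates of $S$ then differ from those of $H_{0k}$ by $o(1)$. Next, $t\langle t\rangle'/\langle t\rangle\to1$ and $t^2\langle t\rangle''/\langle t\rangle\to0$. Finally, the bound on third derivatives in (a) shows that replacing $\langle\theta_i\rangle$ by $|x_i|$, a relative change of $o(1)$, alters the normalized derivatives of $H_{0k}$ by $o(1)$. This proves (iii).

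Lemmas~\ref{lem:transfer} and \ref{lem:H}(c) now give
\[
\cE_S^{(p)}(x,z)=p^2\frac{\Delta H_{0k}}{H_{0k}}+o(\sigma)\le\{p^2\alpha_k(\alpha_k-1)+o(1)\}\sigma(x),
\]
so $c_k^{(p)}(\Pi)\le c_k+\ep$, as required.

\section{Proofs of Corollaries \ref{cor:avg} and \ref{cor:window}}

For Corollary~\ref{cor:avg}, we may assume that the constants are finite. Put $v_j=\nu_p(c_j^{(p)}(\Pi))$. The chain $0,1,\dots,k$ gives $\sum_{j\le k}(v_j-2)\ge0$. Now sum the identity
\[
\psi_p(v_j)=p+1+\psi_p'(2)(v_j-2)+p^2(v_j-2)^2
\]
over $j\le k$, and use $\psi_p'(2)>0$. This gives the inequality and the case of equality.

For Corollary~\ref{cor:window}, put $v_*=\max\{2\rho,p/2\}$. If the constants in the range are all at most $c$, the chain $0,k_-,k_-+1,\dots,k_+$ gives $k_+\nu_p(c)\ge2(k_+-k_-+1)$. Hence $\nu_p(c)\ge v_*$.

Conversely, let $c_k=\psi_p(v_*)$ in the range and $c_k=\psi_p(2n)$ outside it. If one of $k_1,\dots,k_J$ is outside the range, the left side of (\ref{eq:chain}) is at least $2n\ge2J$. Otherwise it equals $k_Jv_*$. In that case $J\le k_J-k_-+1\le\rho k_J$, because $(k-k_-+1)/k$ is nondecreasing in $k$. Thus (\ref{eq:chain}) holds for every chain, and the second part of Theorem~\ref{thm:region} applies.

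\section{Proof of the second and third parts of Theorem \ref{thm:block}}

Write $d_j=j(1+\lambda_j)$, so that $q_j(x)\propto P(x)^{\lambda_j}G_{d_j}(\|x\|)$. By Lemma~\ref{lem:G}, the normalized derivatives of $q_j$ are bounded on $\{\|x\|\ge1\}$. As $\|x\|\to\infty$, they differ by $o(1)$ from those of $P^{\lambda_j}\|x\|^{-d_j}$, which are polynomials in $x_i^2/\|x\|^2$. Let $f_S$ be the sum in (\ref{eq:block}), taken over the partitions of $S$ only.

\subsection*{The conditions of Lemma \ref{lem:transfer}}

The integral of $q_j$ over $y+[-1,1]^j$ is comparable to $G_{d_j}(1+\|y\|)\prod_i(1+|y_i|)^{\lambda_j}$. So $q_j$ satisfies (i), and this property is preserved by products over blocks and by finite sums. A normalized derivative of a sum is the weighted average of those of its terms, with weights proportional to the terms. This gives (ii).

For (iii), suppose that $\theta_S\to\infty$ while $\theta_{S^c}$ is bounded. Let a block $B$ meet both $S$ and $S^c$, and put $j=|B\cap S|$ and $r=\|\theta_{B\cap S}\|$. By Lemma~\ref{lem:G} and the monotonicity of $G_d$,
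\[
q_{|B|}(\theta_B)\le Cr^{-j-1},\qquad \prod_{i\in B}q(\theta_i)\ge C^{-1}r^{-j}(\log r)^{-j(1+\gamma)} .
\]
A term containing $B$ is therefore uniformly negligible compared with the term in which $B$ is split into singletons. The terms with no such block add up to $f_S(\theta_S)f_{S^c}(\theta_{S^c})$. Hence $N_{ih}f(\theta)=N_{ih}f_S(\theta_S)+o(1)$ for $i\in S$. A bounded shift of $\theta_S$ multiplies each term of $f_S$ by $1+o(1)$ and changes its normalized derivatives by $o(1)$. This proves (iii).

\subsection*{Arbitrary large signals}

By (\ref{eq:power}), as $x\to\infty$ in $\R^j$,
\begin{equation}\label{eq:lap}
\frac{\Delta q_j}{q_j}=\lambda_j(\lambda_j-1)\sigma(x)-\frac{d_j(j\lambda_j-2)}{\|x\|^2}+o\{\sigma(x)\}.
\end{equation}
This equals $\{2+o(1)\}\sigma$ for $j=1$, and it is at most $o(\sigma)$ for $j\ge2$. Adding over the blocks and averaging over the partitions gives $\Delta f_S/f_S\le\{2+o(1)\}\sigma$. Hence $c_k^{(1)}\le2$.

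The expression for the risk is not linear in $f_S$, so we first bound it by a linear one. Let $\mathcal M=\Delta+\sum_ix_i^{-1}\partial_i$. The inequality $-t^2\le2t+1$, applied to $t=N_{i1}f_S$, gives
\[
4\frac{\Delta(f_S^{1/2})}{f_S^{1/2}}=2\frac{\Delta f_S}{f_S}-\sum_{i\in S}\frac{(N_{i1}f_S)^2}{x_i^2}\le\sigma+2\frac{\mathcal Mf_S}{f_S}.
\]
Since $N_{i1}q_j=\lambda_j-d_jx_i^2/\|x\|^2+o(1)$, it follows from (\ref{eq:lap}) that
\[
\frac{\mathcal Mq_j}{q_j}=\lambda_j^2\sigma+\frac{d_j(2-d_j)}{\|x\|^2}+o(\sigma)\le\{1+o(1)\}\sigma .
\]
The last step uses $(\lambda_1,d_1)=(0,1)$ for $j=1$, and $\lambda_j\le1$ and $d_j\ge2$ for $j\ge2$. Adding and averaging as before gives $c_k^{(2)}\le3$. By Corollary~\ref{cor:avg}, both upper bounds are equalities for every $k$.

\subsection*{Comparable signals}

The case $k=1$ has just been proved. Let $k\ge2$, and let the ratios of the $|x_i|$ be bounded. By Lemma~\ref{lem:G}, a term of $f_S$ with $j$ blocks is comparable to $\|x\|^{-k}(\log\|x\|)^{-j(1+\gamma)}$. The weight of the single block thus tends to one, and $N_{ih}f_S=N_{ih}q_k+o(1)$.

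For $p=1$, we have $\lambda_k=\max\{2/k,1/2\}$, and (\ref{eq:lap}) gives $\widetilde c^{\,(1)}_k\le\lambda_k(\lambda_k-1)=\psi_1(\lambda_k)$. For $p=2$, we have $\lambda_k=1$. Applying (\ref{eq:power}) to $P^{1/2}\|x\|^{-k}$ gives
\begin{equation}\label{eq:sqrt}
4\frac{\Delta(q_k^{1/2})}{q_k^{1/2}}=-\sigma(x)-\frac{4k(k-2)}{\|x\|^2}+o\{\sigma(x)\},
\end{equation}
so $\widetilde c^{\,(2)}_k\le-1=\psi_2(1)$. In both cases the upper bound matches (\ref{eq:best}), which completes the proof.

\end{document}
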